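# Sharp Gaussian approximation rates for convolutional networks with mean pooling, uniformly in the image size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alesma (2026) bounded the quadratic Wasserstein distance between a random convolutional network with correlated weights and its Gaussian process by a multiple of $n^{-1/2}$, where $n$ is the number of channels. The constant depends on the inputs. We determine how far this rate can be improved uniformly over bounded images of all sizes.

Fix a ReLU network with one hidden layer, global mean pooling, $m\le n$ output channels and a filter covariance with positive diagonal. Let $d$ be the number of colours times the rank of this covariance, and assume $d\ge2$. We prove that the worst error over pairs of images has order exactly $(m/n)^{1/2+1/d}$.

With a second hidden layer and a growing input dimension, the error can be as large as $\sqrt{m/n}$. The example is a pair of sequences which the finite network separates and its limit almost identifies. Finally, at fixed depth and a fixed number of output sites, we find the exact worst-case order in every width, over Lipschitz activations, bounded filter covariances and bias variances bounded above and below.

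**Key words:** random convolutional neural network, Gaussian approximation, Wasserstein distance, mean pooling, lower bound.

## Introduction

A randomly initialized neural network approaches a Gaussian process as its width grows (Neal, 1996). For convolutional neural networks (CNNs) the width is the number of channels (Novak et al., 2019). Garriga-Alonso and van der Wilk (2021) allowed the weights within a filter to be correlated, which makes mean pooling a special case of convolution.

Basteri and Trevisan (2024) proved the rate $n^{-1/2}$ in Wasserstein distance for fully connected networks. Alesma (2026) extended it to CNNs with correlated weights, and Agazzi, Mosig García and Trevisan (2026) to tensor programs. Mosig García (2026) showed that this order is optimal for tensor programs in general. For the output of a fully connected network with non-degenerate kernels, however, the rate improves to $1/n$ (Trevisan, 2023; Celli and Peccati, 2025), which is optimal (Favaro et al., 2025).

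These results fix the inputs. In particular, the constant of Alesma (2026) involves a norm over all pixels and the inverse of a kernel eigenvalue. Wiederhold, Ayday and Ghoshdastidar (2026) removed the dependence on the input set for shallow fully connected networks with polynomial activations. Functional bounds for ReLU, such as that of Klukowski (2022), give rates slower than $n^{-1/2}$.

A CNN with global mean pooling accepts images of every size, so it is natural to ask for a rate that holds for all of them. One might expect $1/n$ when only two outputs are compared. We show that this is false in general, and we find the correct rates.

1. For a fixed ReLU network with one hidden layer and global mean pooling, the worst-case exponent over pairs of bounded images is $1/2+1/d$ (Theorem 2.1). Here $d\ge 2$ is the number of independent Gaussians in a filter, and every weight is assumed to have positive variance.
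2. For deeper ReLU networks whose input dimension may grow with the width, each hidden layer before the last can contribute the full order in the bound of Alesma (2026) (Theorem 3.1).
3. Under uniform bounds on the activation, the variances and the pixels, and for a fixed depth and number of output sites, that order is valid with no dependence on the image size or on any eigenvalue. The term of the last hidden layer can be improved by exactly the square root of a logarithm (Theorem 3.2).

Section 1 fixes the notation. Section 2 treats one hidden layer, and Section 3 treats deep networks.

## 1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|v\|_1=\sum_s|v_s|$ and $\|\Sigma\|_{1,1}=\sum_{p,p'}|\Sigma[p,p']|$. The positive constants $c,C$ may change from line to line and depend only on the quantities fixed in the statement being proved. The relation $a\asymp b$ means $cb\le a\le Cb$.

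### 1.1 Convolutional neural network

We use the model of Alesma (2026). Layer $\ell$ has $n_\ell$ channels, and $m=n_L$. A *site* of layer $\ell$ is a pair consisting of a spatial position and an input from a finite set $\mathcal X$. For a site $s$ of layer $\ell+1$ and a patch index $p$, let $s(p)$ be the site of layer $\ell$ selected by the stride, dilation and padding. Then

$$Z^{(\ell+1)}_i[s]=b^{(\ell)}_i+\sum_{j=1}^{n_\ell}\sum_pW^{(\ell)}[i,j,p]\,\phi\big(Z_j^{(\ell)}[s(p)]\big).$$

For $\ell=0$ the input replaces $\phi(Z^{(0)})$. Terms that fall in the padding are omitted. The filters $W^{(\ell)}[i,j,:]\sim\mathcal N(0,\Sigma^{(\ell)}/n_\ell)$ and the biases $b_i^{(\ell)}\sim\mathcal N(0,c_b^{(\ell)})$ are independent, and $c_b^{(\ell)}>0$.

*Global mean pooling* is the convolution whose single patch covers all $F$ positions, with $\Sigma=F^{-2}\mathbf 1\mathbf 1^{\mathsf T}$. It satisfies $\|\Sigma\|_{1,1}=1$.

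### 1.2 Neural network Gaussian process

Let $\mathcal F_\ell$ be generated by the first $\ell$ layers, with $\mathcal F_0$ trivial. Given $\mathcal F_\ell$, the channels of layer $\ell+1$ are i.i.d. centred Gaussian vectors with covariance

$$\hat K^{(\ell+1)}[s,t]=c_b^{(\ell)}+\frac1{n_\ell}\sum_{j,p,p'}\Sigma^{(\ell)}[p,p']\,\phi(Z_j^{(\ell)}[s(p)])\,\phi(Z_j^{(\ell)}[t(p')]).\tag{1}$$

Put $V(A)[r,r']=\mathbb E\,\phi(Y_r)\phi(Y_{r'})$ for $Y\sim\mathcal N(0,A)$. The limiting kernels are $K^{(1)}=\hat K^{(1)}$ and

$$K^{(\ell+1)}[s,t]=c_b^{(\ell)}+\sum_{p,p'}\Sigma^{(\ell)}[p,p']\,V(K^{(\ell)})[s(p),t(p')].\tag{2}$$

The Gaussian process $\mathcal G^{(\ell)}$ has i.i.d. channels with law $\mathcal N(0,K^{(\ell)})$.

### 1.3 Wasserstein distance

A random positive semidefinite matrix $A$ determines a law on matrices with $m$ rows: given $A$, the rows are i.i.d. $\mathcal N(0,A)$. Let $\mathcal D(A,A')$ be the $\mathcal W_2$ distance between two such laws. Thus

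$$\mathcal W_2\big(Z^{(L)}(\mathcal X),\mathcal G^{(L)}(\mathcal X)\big)=\mathcal D(\hat K^{(L)},K^{(L)}).$$

The distance $\mathcal D$ satisfies the triangle inequality and is invariant under a fixed orthogonal change of basis. Its square is at most the mean of its squares conditional on any $\sigma$-field. For deterministic $A_0\succeq0$, adding an independent Gaussian gives

$$\mathcal D(A+A_0,A'+A_0)\le\mathcal D(A,A'),\qquad\mathcal D(A,A+A_0)^2\le m\operatorname{tr}A_0.\tag{3}$$

We use three standard facts about the standard Gaussian measure $\gamma$ in any dimension.

- The transport inequality $\mathcal W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996).
- The logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2$ (Gross, 1975).
- Its consequence that a $\Lambda$-Lipschitz $f\ge0$ satisfies $\big\|f-\|f\|_{L^2}\big\|_{L^p}\le C_p\Lambda$.

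## 2 One hidden layer

We first state an upper and a lower bound for Gaussian mixtures. Their proofs follow that of the theorem.

**Lemma 2.1.** Let $A$ be a random positive semidefinite $k\times k$ matrix with $\mathbb EA=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, where $\lambda_1\ge\dots\ge\lambda_k$. For $\lambda_i>0$ put

$$D_i=\Big(A[a,b]/\sqrt{\lambda_a\lambda_b}-\mathbf 1_{\{a=b\}}\Big)_{a,b\le i},\qquad x_i=m\|D_i\|^2.$$

Then, with an absolute constant $C$,

$$\mathcal D(A,\mathbb EA)^2\le C\sum_{i:\lambda_i>0}\lambda_i\min\{m,\ \mathbb Ex_i,\ \mathbb Ex_i^2\}.\tag{4}$$

If $A$ is the average of $n$ i.i.d. positive semidefinite matrices $A_j$, and $\kappa_{r,i}=\max_{a\le i}\mathbb E\big[A_1[a,a]^r\big]/\lambda_a^r$, then

$$\mathbb Ex_i\le C_k\frac{m\kappa_{2,i}}n,\qquad\mathbb Ex_i^2\le C_km^2\Big(\frac{\kappa_{2,i}^2}{n^2}+\frac{\kappa_{4,i}}{n^3}\Big).\tag{5}$$

**Remark 2.1.** Trevisan (2023) and Celli and Peccati (2025) proved second-order bounds for such mixtures, the latter by entropy methods, with constants depending on the smallest eigenvalue. In (4) each eigenvalue is treated at its own scale.

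**Lemma 2.2.** Let $u_1,\dots,u_n$ be i.i.d. copies of a real random variable $u$. Put $\sigma^2=\mathbb Eu^2>0$, $\kappa=\mathbb Eu^4/\sigma^4$ and $\hat\sigma^2=\frac1n\sum_ju_j^2$. Suppose that $\kappa\ge2$ and $\mathbb Eu^8\le R\kappa^3\sigma^8$. There are $a,c\in(0,1]$, depending only on $R$, such that $n\le am\kappa$ implies

$$\mathcal D(\hat\sigma^2,\sigma^2)\ge c\,\sigma\sqrt{m\min\{1,\kappa/n\}}\ge c\,\sigma.$$

**Theorem 2.1.** Let $L=2$ and $\phi(z)=\max\{z,0\}$, and let the second convolution be global mean pooling. Fix $n_0$, the bias variances, and the patch size, stride, dilation and padding of the first convolution, which uses every window that fits in the padded image. Fix $\Sigma^{(0)}$ with positive diagonal, and assume that

$$d:=n_0\operatorname{rank}\Sigma^{(0)}\ge2.$$

Then for all $1\le m\le n=n_1$,

$$\sup_{\mathcal X}\mathcal W_2\big(Z^{(2)}(\mathcal X),\mathcal G^{(2)}(\mathcal X)\big)\asymp\Big(\frac mn\Big)^{\frac12+\frac1d}.\tag{6}$$

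The supremum is over pairs of images of equal, arbitrary size with entries in $[-1,1]$. Images with at most $Cn$ pixels suffice for the lower bound.

**Remark 2.2.** Each fixed pair has error $O(m/n)$ by Lemma 2.1. For $d\ge3$ this rate is therefore not uniform, although the network is fixed.

For $3\times3$ filters on three colours, independent or exponentially correlated weights give the exponent $1/2+1/27$, and fully correlated weights give $5/6$. The upper bound of Alesma (2026, Remark 2.3) suggests that overlapping patches and low-rank covariances slow convergence. In (6), overlap does not affect the exponent, and low rank improves it.

*Proof of Theorem 2.1.* **Upper bound.** By (3) we may drop the output bias. The filter and bias of a hidden channel are a linear image of a standard Gaussian $g\in\mathbb R^{d+1}$. The pooled activation of that channel on image $\alpha$ is therefore

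$$f_\alpha(g)=\frac1F\sum_{q=1}^F\phi(\langle a_{q,\alpha},g\rangle),\qquad\|a_{q,\alpha}\|\le C.$$

The conditional covariance is an average of $n$ i.i.d. copies of $f\otimes f$.

Let $v$ be a unit eigenvector of its mean, with eigenvalue $\lambda>0$, and put $u=|\langle v,f\rangle|$. This function is positively homogeneous and $C$-Lipschitz. Let $h$ be its maximum on the unit sphere $\mathbb S^d$. Then $u\ge h/2$ on a cap of radius $ch$, so $\lambda=\mathbb Eu^2\ge ch^{d+2}$. Since $\|g\|$ and $g/\|g\|$ are independent, $\mathbb Eu^{2r}\le Ch^{2r-2}\lambda$ for $r=2,4$. Hence

$$\kappa_{r,i}\le C\kappa^{r-1},\qquad\kappa:=\lambda_i^{-d/(d+2)}.$$

Put $\nu=n/m$ and apply (5). If $\kappa\ge\nu$, then

$$\lambda_i\mathbb Ex_i\le C\kappa^{-2/d}\nu^{-1}\le C\nu^{-1-2/d}.$$

If $\kappa<\nu$, then $\kappa<n$, and since $d\ge2$,

$$\lambda_i\mathbb Ex_i^2\le C\kappa^{1-2/d}\nu^{-2}\le C\nu^{-1-2/d}.$$

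Now (4) gives the upper bound.

**The two images.** We construct images whose pooled activations differ appreciably only for a fraction of about $\theta^d$ of the filters.

The full filter $w=W^{(0)}[j,:,:]$ of a hidden channel is a non-degenerate Gaussian on the $d$-dimensional space $E=\mathbb R^{n_0}\otimes\operatorname{range}\Sigma^{(0)}$. Let $e_p$ be the coordinate vector of the first colour at patch position $p$. Since $\Sigma^{(0)}[p,p]>0$, there is a unit vector $\eta\in E$ with $\langle\eta,e_p\rangle\ne0$ for every $p$.

Fix a list $p_1,\dots,p_J$ that contains every patch position, with repetitions if necessary so that $J\ge d+1$. Let $Y$ have a smooth radial density supported in the ball of radius $1/2$ of $E\cap\eta^\perp$.

For $0<\theta\le1/(2J)$ and points $y_1,\dots,y_N$ of this ball, consider the patterns

$$y_a+\theta\sum_{i=1}^J\epsilon_ie_{p_i},\qquad a\le N,\quad\epsilon\in\{0,1\}^J.$$

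Their entries lie in $[-1,1]$. The image $X$ contains the patterns for which $|\epsilon|=\sum_i\epsilon_i$ is even, and $X'$ contains those for which it is odd.

In both images the patterns are placed on the same windows, along the first spatial axis, and all other pixels are zero. We leave gaps and margins of a fixed size, so that no window meets two patterns and all patterns have the same arrangement of windows around them. The number of pixels and the number $F$ of windows are then both of order $N$.

A window at a fixed nonzero offset from a pattern misses some position $p$ of that pattern. Flipping one $\epsilon_i$ with $p_i=p$ changes the parity and changes nothing that this window sees. So the windows at this offset contribute equally to the two pooled activations. Only the aligned windows remain, and the difference of the pooled activations is $(N/F)f_N(w,b)$, where

$$f_N=\frac1N\sum_{a=1}^N\psi(y_a),\qquad\psi(y)=\sum_\epsilon(-1)^{|\epsilon|}\phi\Big(\langle w,y\rangle+b+\theta\sum_i\epsilon_i\langle w,e_{p_i}\rangle\Big).$$

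Taking the difference of the two outputs is a $\sqrt2$-Lipschitz map. With $(w_j,b_j)$ the parameters of channel $j$, we obtain

$$\mathcal W_2(Z^{(2)},\mathcal G^{(2)})\ge c\,\mathcal D\Big(\frac1n\sum_jf_N(w_j,b_j)^2,\ \mathbb Ef_N^2\Big).\tag{7}$$

**Moments of the averaged feature.** Let $f(w,b)=\mathbb E_Y\psi(Y)$. We claim that for small $\theta$,

$$\mathbb E|f(w,b)|^r\asymp\theta^{d+r},\qquad r=2,4,8.\tag{8}$$

Write $w=w_1\eta+w'$ with $w'\perp\eta$, and $z=(w',b)\in\mathbb R^d$. The function $f$ is positively homogeneous, so first suppose $\|(w,b)\|=1$. Up to sign, $f$ is a $J$-fold finite difference at $b$, with steps of size at most $\theta$, of

$$H(t)=\mathbb E\,\phi(\langle w',Y\rangle+t).$$

As $H$ is 1-Lipschitz, $|f|\le C\theta$.

For $w'\ne0$, $H''$ is the density of $\langle w',Y\rangle$. It vanishes for $|t|>\|w'\|/2$, and $|H^{(J)}|\le C\|w'\|^{1-J}$. In particular, $f=0$ when $|b|>\|w'\|/2+J\theta$. If $\|z\|\ge4J\theta$ and $f\ne0$, it follows that $\|w'\|\ge\|z\|/2$, and so $|f|\le C\theta^J\|z\|^{1-J}$. Together these bounds give

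$$|f|\le C\theta\,(1+\|z\|/\theta)^{1-J}\quad\text{on }\mathbb S^d.$$

The set $\{\|z\|\le t\}$ has spherical measure at most $Ct^d$, and $r(J-1)>d$. Bounding the density of $(w,b)$ by a radial Gaussian gives the upper bound in (8).

For the lower bound, note that $\theta^{-1}f(w_1\eta+\theta w',\theta b)$ extends continuously to $\theta=0$, jointly in all variables. At $\theta=0$, $w_1=1$, $w'=0$ it is, up to sign, the finite difference of $\phi$ at $b$ with steps $t_i=\langle\eta,e_{p_i}\rangle\ne0$. This function of $b$ is not identically zero, because its second derivative has Fourier transform $\prod_i(e^{\mathrm i\omega t_i}-1)$.

Thus $|f|\ge c\theta$ on the image of a fixed bounded open set under $(w_1,z)\mapsto(w_1,\theta z)$. This image has probability at least $c\theta^d$, which proves (8).

**Conclusion.** By (8), the variable $u=f(w,b)$ has $\sigma\asymp\theta^{1+d/2}$ and $\kappa\asymp\theta^{-d}$, and it satisfies the eighth-moment condition of Lemma 2.2 with a constant $R$. Take $\theta=c_0(m/n)^{1/d}$ with $c_0$ small. The lemma shows that the distance on the right of (7), with $f$ in place of $f_N$, is at least $c\theta^{1+d/2}$.

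Replacing $f$ by $f_N$ changes this distance by at most $2\sqrt m\,\|f_N-f\|_{L^2}$, as one sees by using the same output weights. Moreover,

$$|\psi(y)|\le C\theta\|w\|\,\mathbf 1\{|\langle w,y\rangle+b|\le J\theta\|w\|\}.$$

Since $b$ has a bounded density, $\mathbb E\psi(Y)^2\le C\theta^3$. Sampling the $y_a$ as independent copies of $Y$, we find points with $\|f_N-f\|_{L^2}^2\le C\theta^3/N$.

Choose $N=\lceil C_1m\theta^{1-d}\rceil$ with $C_1$ large. Then at most half of the lower bound is lost, and $N\le Cn$. Finally, $\theta^{1+d/2}\asymp(m/n)^{1/2+1/d}$. □

### 2.1 Proof of Lemma 2.1

*Proof.* Coordinates with $\lambda_i=0$ vanish almost surely, so assume $\lambda_k>0$. We divide column $i$ by $\sqrt{\lambda_i}$ and give its squared transport cost the weight $\lambda_i$.

**Part 1: truncation.** Write $\mathrm{Id}+D_k=TT^{\mathsf T}$, where $T$ is lower triangular with nonnegative diagonal. Its rows satisfy

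$$\|T_i-e_i\|^2\le C\|D_i\|^2.\tag{9}$$

If $\|D_i\|>1/2$, this follows from $\|T_i\|^2=1+D_i[i,i]$. Otherwise the part $t$ of $T_i$ to the left of the diagonal satisfies

$$\|t\|^2=y^{\mathsf T}(\mathrm{Id}+D_{i-1})^{-1}y\le\|D_i\|^2,$$

where $y$ is the corresponding part of row $i$ of $D_i$. Then (9) follows from $T[i,i]^2=1+D_i[i,i]-\|t\|^2$.

The sequence $x_i$ is nondecreasing. Let $\iota$ be the number of indices with $x_i\le1/4$, and replace the rows $T_i$ with $i>\iota$ by $e_i$. The new covariance is $\mathrm{Id}+D'$, where $D'=D_\iota\oplus0$.

Couple the two mixtures through the same Gaussian matrix. By (9) and $\mathbb E\|T_i\|^2=1$, the cost in column $i$ is at most

$$C\min\{m,\ \mathbb E[x_i\mathbf 1_{\{x_i>1/4\}}]\}\le C\min\{m,\mathbb Ex_i,\mathbb Ex_i^2\}.$$

**Part 2: entropy.** Let $\mu_i$ be the law of the first $i$ columns of the truncated mixture. Their conditional covariance is $\mathrm{Id}+M$, where $M=\mathrm{Id}_m\otimes D_i'$ and $D_i'$ is the leading $i\times i$ block of $D'$. We have $\|M\|^2\le\min\{x_i,1/4\}$. Since $\mathbb ED_i=0$ and $D'_i=D_i$ when $x_i\le1/4$,

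$$\|\mathbb EM\|^2\le\min\{1/4,\ \mathbb E[x_i\mathbf 1_{\{x_i>1/4\}}]\}.$$

Let $M'$ be an independent copy of $M$. A Gaussian integral gives

$$1+\chi^2(\mu_i\|\gamma)=\mathbb E\det(\mathrm{Id}-MM')^{-1/2}.$$

Expand the logarithm of the determinant, using $|\operatorname{tr}(MM')^j|\le(\|M\|\|M'\|)^j$. This yields

$$\mathrm{KL}(\mu_i\|\gamma)\le\chi^2(\mu_i\|\gamma)\le\tfrac12\|\mathbb EM\|^2+C(\mathbb E\|M\|^2)^2\le C\min\{1,\mathbb Ex_i,\mathbb Ex_i^2\}.$$

**Part 3: coupling.** We use the column-by-column coupling from Talagrand's tensorization argument. Given the earlier columns, couple column $i$ optimally with a standard Gaussian in $\mathbb R^m$. The resulting Gaussian columns are independent. By the transport inequality and the chain rule for entropy, the cost in column $i$ is at most $2\,\mathrm{KL}(\mu_i\|\gamma)$. Together with Part 1, this proves (4).

For (5), use $A_1[a,b]^2\le A_1[a,a]A_1[b,b]$ and expand the second and fourth moments of a sum of i.i.d. centred variables. □

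### 2.2 Proof of Lemma 2.2

*Proof.* Put $\delta=\|\hat\sigma/\sigma-1\|_{L^2}$, so that $\delta^2=2(1-\mathbb E\hat\sigma/\sigma)$. We first show that

$$\delta\ge c_1\sqrt{\min\{1,\kappa/n\}}\tag{10}$$

for some $c_1\in(0,1]$. The variable $Q=\hat\sigma^2/\sigma^2-1$ has $\mathbb EQ^2\ge\kappa/(2n)$ and $\mathbb EQ^4\le C(\kappa^2/n^2+\kappa^3/n^3)$. For $n\ge\kappa$, (10) follows from the Paley–Zygmund inequality and $|\sqrt{1+Q}-1|\ge\min\{|Q|,1\}/3$.

By concavity of the square root, $\mathbb E\hat\sigma$ is nondecreasing in $n$. So for $n<\kappa$ we may compare with $\lceil\kappa\rceil$ samples, and (10) follows again.

The two laws are those of $\hat\sigma\xi$ and $\sigma\xi$, where $\xi$ is an independent standard Gaussian in $\mathbb R^m$. We have $\mathbb E(\|\xi\|-\sqrt m)^2\le2$. Comparing the $L^2$ distances of the two norms from $\sigma\sqrt m$ gives

$$\mathcal D(\hat\sigma^2,\sigma^2)\ge\sigma(\sqrt m\,\delta-3).$$

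Comparing the expected absolute values of one coordinate gives

$$\mathcal D(\hat\sigma^2,\sigma^2)\ge\sqrt{2/\pi}\,(\sigma-\mathbb E\hat\sigma)\ge\sigma\delta^2/3.$$

Let $a=c_1^2/36$ and $y=\sqrt{m\min\{1,\kappa/n\}}$, so that $y\ge1$ when $n\le am\kappa$. If $y\ge6/c_1$, the first inequality gives the claim. Otherwise $n\le am\kappa$ forces $\kappa>n$. Then $\delta\ge c_1$, and the second inequality gives the claim. □

## 3 Deep networks

Fix $L\ge2$, $k\ge2$ and $B\ge2$. A network together with its inputs is *admissible* if its output layer has at most $k$ sites, all input entries lie in $[-1,1]$, and

$$\operatorname{Lip}(\phi)\le B,\qquad|\phi(0)|\le B,\qquad\|\Sigma^{(\ell)}\|_{1,1}\le B,\qquad B^{-1}\le c_b^{(\ell)}\le B.$$

The input dimension, the hidden spatial sizes and the patches are unrestricted. In this section constants depend only on $L,k,B$ and the order of a moment. Put $\varepsilon_i=\sum_{t=1}^in_t^{-1/2}$, with $\varepsilon_i=0$ for $i\le0$.

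For a filter covariance $\Sigma$ let $\omega_p=\sum_{p'}|\Sigma[p,p']|$. Then

$$y^{\mathsf T}\Sigma y\le\sum_p\omega_py_p^2,\qquad\sum_p\omega_p\le B.\tag{11}$$

Induction in (1) and (2), with Minkowski's inequality, shows that at every site

$$\|\hat K^{(\ell)}[s,s]\|_{L^r}\le C_r,\qquad K^{(\ell)}[s,s]\le C.\tag{12}$$

We need two further lemmas, whose proofs are again postponed.

**Lemma 3.1.** For an admissible network, let $0\le i<\ell\le L$ and $A=\mathbb E[\hat K^{(\ell)}\mid\mathcal F_i]$. For every deterministic vector $v$ and every $1\le r<\infty$,

$$\|v^{\mathsf T}(A-\mathbb EA)v\|_{L^r}\le C_r\Big(\varepsilon_i\|v\|_1\sqrt{v^{\mathsf T}(\mathbb EA)v}+\varepsilon_i^2\|v\|_1^2\Big).$$

**Lemma 3.2.** For an admissible network and all sites $s,t$ of layer $\ell$,

$$\big|\mathbb E\hat K^{(\ell)}[s,t]-K^{(\ell)}[s,t]\big|\le C\varepsilon_{\ell-2}^2.$$

A bias of order $1/n$ is known for fixed inputs in fully connected networks (Hanin, 2024). Lemma 3.2 is uniform over the inputs and over Lipschitz activations.

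We now describe the example. Let $L\ge3$ and $1\le\ell\le L-2$. Use ReLU, bias variances equal to 1 and one spatial dimension.

- The convolution $W^{(\ell)}$ has patch size 2, stride 2 and $\Sigma^{(\ell)}=\mathrm{Id}_2$.
- The convolution $W^{(\ell+1)}$ is global mean pooling.
- All other convolutions have patch size 1 and $\Sigma=1$.

Take $3N$ orthogonal *tokens* $x_1,\dots,x_{2N},x_1',\dots,x_N'$ in $\{-1,1\}^{n_0}$, for instance rows of a Hadamard matrix. The two inputs are

$$X=(x_1,x_2,\dots,x_{2N}),\qquad X'=(x_1',x_1',x_2',x_2',\dots,x_N',x_N').$$

**Theorem 3.1.** For this admissible network, all widths $n_1,\dots,n_L$ and all $N$,

$$\mathbb E\|Z^{(L)}(X)-Z^{(L)}(X')\|^2\ge\frac{cm}{n_\ell},\qquad\mathbb E\|\mathcal G^{(L)}(X)-\mathcal G^{(L)}(X')\|^2\le\frac{Cm}N.$$

Consequently, for $N\ge C'n_\ell$ with $C'$ a large enough constant,

$$\mathcal W_2(Z^{(L)},\mathcal G^{(L)})\ge c\sqrt{m/n_\ell}.$$

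**Remark 3.1.** The finite network detects the repeated tokens however long the sequences are, while its limit does not. Garriga-Alonso and van der Wilk (2021) emphasized that independent weights lose spatial correlations in the limit, and Aitchison (2020) showed that such correlations affect finite-width kernel fluctuations. The example turns this effect into a lower bound of the largest possible order.

*Proof of Theorem 3.1.* **The limit.** The kernel $K^{(1)}$ equals 2 on equal tokens and 1 on distinct tokens. Up to layer $\ell$ the kernel thus depends only on whether two tokens agree.

Since $\Sigma^{(\ell)}$ is diagonal, (2) never compares the first token of a patch with the second. Therefore $K^{(\ell+1)}$ has one diagonal value and one off-diagonal value on all $2N$ sites of the two inputs. The same holds for $V(K^{(\ell+1)})$. After pooling, the difference of the two outputs has variance $2/N$ times the difference of these two values. Later layers do not increase this variance.

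**The finite network.** If $(z,z')$ has a symmetric law, the identity $z=\phi(z)-\phi(-z)$ gives

$$\mathbb E(\phi(z)-\phi(z'))^2\ge\tfrac14\mathbb E(z-z')^2.\tag{13}$$

So it suffices to show that $\mathbb E\Delta^2\ge c/n_\ell$, where $\Delta$ is the pooled activation of one channel of layer $\ell+1$ on $X'$, minus that on $X$.

Let $h(x)=\phi(Z^{(\ell)}(x))/\sqrt{n_\ell}$ be the feature vector of a token. On a patch with features $h,h'$, the channel computes

$$\phi(b+\langle U,h\rangle+\langle U',h'\rangle),$$

where $b,U,U'$ are independent standard Gaussians. The variable $T=\langle U,U'\rangle/\sqrt{n_\ell}$ has $\mathbb ET^2=1$. Two Gaussian integrations by parts give

$$\mathbb E\big[T\,\phi(b+\langle U,h\rangle+\langle U',h'\rangle)\mid h,h'\big]=\frac{\rho(h,h')}{\sqrt{2\pi n_\ell}},\qquad\rho(h,h')=\frac{\langle h,h'\rangle}{\sqrt{1+\|h\|^2+\|h'\|^2}}.$$

From now on let $h,h'$ belong to two distinct tokens. Put $\zeta_s(h)=e^{-s\|h\|^2}h$. Exchangeability of the tokens and the identity $a^{-1/2}=\int_0^\infty e^{-sa}(\pi s)^{-1/2}ds$ give

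$$\sqrt{2\pi n_\ell}\,\mathbb E[T\Delta]=\mathbb E[\rho(h,h)-\rho(h,h')]=\frac12\int_0^\infty\mathbb E\|\zeta_s(h)-\zeta_s(h')\|^2\frac{e^{-s}}{\sqrt{\pi s}}\,ds.\tag{14}$$

By (13) and (12), $\mathbb E\|h-h'\|^2\ge2\cdot4^{-\ell}$ and $\mathbb E\|h\|^4\le C$. Hence there is a constant $R$ with

$$\mathbb E\big[\|h-h'\|^2\mathbf 1_{\{\|h\|,\|h'\|\le R\}}\big]\ge4^{-\ell}.$$

On the ball of radius $R$, and for $s\le1/(6R^2)$, the derivative of $\zeta_s$ is within $1/2$ of the identity in operator norm. There $\|\zeta_s(h)-\zeta_s(h')\|\ge\|h-h'\|/2$, so (14) is at least $c$. The Cauchy–Schwarz inequality now gives $\mathbb E\Delta^2\ge c/n_\ell$.

The Wasserstein bound follows by comparing the $L^2$ norms of the two differences. □

**Theorem 3.2.** For all widths $n_1,\dots,n_L$, with $m=n_L$, the supremum over admissible networks and inputs satisfies

$$\sup\mathcal W_2\big(Z^{(L)}(\mathcal X),\mathcal G^{(L)}(\mathcal X)\big)\asymp\sum_{\ell=1}^{L-2}\sqrt{\frac m{n_\ell}}+\sqrt{\frac m{n_{L-1}\log(2+n_{L-1}/m)}}.\tag{15}$$

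**Remark 3.2.** The bound of Alesma (2026) has the form $\sum_{\ell<L}C_\ell\sqrt{m/n_\ell}$, with input-dependent constants $C_\ell$. It assumes that the bias-free kernels are nonzero, a condition left open there for mean pooling. The upper bound in (15) needs no such assumption.

*Proof of Theorem 3.2.* Write $n=n_{L-1}$, $\nu=n/m$ and $\varepsilon=\varepsilon_{L-2}$. Put $\tilde K=\mathbb E[\hat K^{(L)}\mid\mathcal F_{L-2}]$ and $\bar K=\mathbb E\tilde K$. For the upper bound we split

$$\mathcal D(\hat K^{(L)},K^{(L)})\le\mathcal D(\hat K^{(L)},\tilde K)+\mathcal D(\tilde K,\bar K)+\mathcal D(\bar K,K^{(L)}).$$

**First term.** Condition on $\mathcal F_{L-2}$. By (1), $\hat K^{(L)}$ is an average of $n$ i.i.d. matrices $A_j$. Each is a function of the standard Gaussian vector that generates one channel of layer $L-1$.

For a unit vector $v$ put $u=(v^{\mathsf T}A_1v)^{1/2}$. By (11), $u$ is $\Lambda$-Lipschitz and $\mathbb Eu^2\le\Lambda^2/4$, where

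$$\Lambda^2=C\Big(1+\sum_{s,p}\omega_p\hat K^{(L-1)}[s(p),s(p)]\Big)$$

and $s$ runs over the output sites. Unconditionally, $\mathbb E\Lambda^2\le C$ by (12). Rescale so that $\Lambda=1$. Then $\lambda=\mathbb Eu^2\le1/4$ and $\mathbb Eu^8\le C$.

Jensen's inequality and the logarithmic Sobolev inequality give

$$\mathbb Eu^4\log(\mathbb Eu^4/\lambda^2)\le\mathrm{Ent}(u^4)\le8\lambda.$$

Considering separately whether $\mathbb Eu^4\ge\lambda^{3/2}$, we obtain $\mathbb Eu^4\le16\lambda/\log(1/\lambda)$. In the eigenbasis of $\tilde K$, (5) therefore gives

$$\lambda_i\mathbb Ex_i\le\frac C{\nu\log(1/\lambda_i)},\qquad\lambda_i\mathbb Ex_i^2\le\frac C{\nu^2\lambda_i^3}.$$

Use the first estimate if $\nu\le2$ or $\lambda_i\le\nu^{-1/6}$, and the second otherwise. In each case the result is at most $C/(\nu\log(2+\nu))$. Apply (4), undo the scaling and average over $\mathcal F_{L-2}$. This gives the last term of (15).

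**Second term.** Apply (4) in the eigenbasis of $\bar K$. An eigenvalue $\lambda_i\le\varepsilon^2$ contributes at most $Cm\varepsilon^2$.

For $\lambda_i>\varepsilon^2$, use Lemma 3.1 with $v=e_a/\sqrt{\lambda_a}\pm e_b/\sqrt{\lambda_b}$, where $e_a,e_b$ are eigenvectors and $a,b\le i$. These vectors satisfy $\|v\|_1\le C/\sqrt{\lambda_i}$ and $v^{\mathsf T}\bar Kv\le4$. Polarization gives $\mathbb Ex_i\le Cm\varepsilon^2/\lambda_i$. Hence $\mathcal D(\tilde K,\bar K)\le C\sqrt m\,\varepsilon$.

**Third term.** Let $P_\pm$ be the positive and negative parts of $\bar K-K^{(L)}$. By Lemma 3.2, $\operatorname{tr}P_\pm\le C\varepsilon^2$. Since $\bar K+P_-=K^{(L)}+P_+$, (3) gives $\mathcal D(\bar K,K^{(L)})\le C\sqrt m\,\varepsilon$.

**Lower bound.** It suffices to attain each term of (15) separately, and Theorem 3.1 does this for $\ell\le L-2$.

For the last term, take one input, unit bias variances, $\Sigma^{(L-2)}=0$ and three positions in layer $L-1$. Channel $j$ of that layer then equals its standard Gaussian bias $b_j$ at every position. Let the last convolution have patch size 2, stride 2, padding 1 and $\Sigma=\frac14\mathbf 1\mathbf 1^{\mathsf T}$. Its two windows contain one and two positions respectively. So the difference of the outputs has conditional variance $\frac1{4n}\sum_j\phi(b_j)^2$.

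Choose $\phi(z)=\max\{z-t,0\}$, where $\tau:=\mathbb P(b_1>t)=c_0\min\{1,m/n\}$ and $c_0$ is small. The Gaussian tail estimates give

$$t^2\asymp\log(2+\nu),\qquad\mathbb E\phi(b_1)^r\asymp\tau t^{-r}\quad(r=2,4,8).$$

Thus Lemma 2.2 applies with $\kappa\asymp1/\tau$ and $\sigma\asymp\sqrt\tau/t$. It yields the lower bound

$$c\,\frac{\sqrt\tau}{t}\sqrt{\frac m{\min\{m,n\}}}\asymp\sqrt{\frac m{n\log(2+\nu)}}.\qquad\square$$

### 3.1 Proof of Lemma 3.1

*Proof.* Put $\sigma_t^2=\mathbb E[v^{\mathsf T}\hat K^{(\ell)}v\mid\mathcal F_t]$ for $0\le t<\ell$. We show that

$$\|\sigma_t-\sigma_{t-1}\|_{L^r}\le C_r\|v\|_1/\sqrt{n_t}.\tag{16}$$

Summing over $t\le i$ and using $|\sigma_i^2-\sigma_0^2|\le2\sigma_0|\sigma_i-\sigma_0|+|\sigma_i-\sigma_0|^2$ then proves the lemma.

Given $\mathcal F_{t-1}$, write $Z_j^{(t)}[s]=\langle a_s,g_j\rangle$, where the $g_j$ are independent standard Gaussian vectors and $\|a_s\|^2=\hat K^{(t)}[s,s]$. As a function of $g=(g_j)_j$, the quantity $\sigma_t$ is the $L^2$ norm of $\sum_sv_sZ_1^{(\ell)}[s]$ over the later parameters.

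Run the network from $g$ and from $g'$ with the same later parameters. Let $\delta_q[s]$ be the mean squared difference at site $s$ of layer $q$, averaged over the channels and these parameters. By (11),

$$\delta_t[s]\le\hat K^{(t)}[s,s]\,\frac{\|g-g'\|^2}{n_t},\qquad\delta_{q+1}[s]\le B^2\sum_p\omega_p\delta_q[s(p)].$$

Hence $\delta_\ell[s]\le\Lambda_s^2\|g-g'\|^2/n_t$. Here $\Lambda_s^2$ is a combination of diagonal entries of $\hat K^{(t)}$, with deterministic nonnegative coefficients of total mass at most $B^{3L}$. By (12), $\|\Lambda_s\|_{L^r}\le C_r$.

The channels of layer $\ell$ are exchangeable, so $\sigma_t$ is Lipschitz in $g$ with constant $\sum_s|v_s|\Lambda_s/\sqrt{n_t}$. Its conditional $L^2$ norm is $\sigma_{t-1}$. Gaussian concentration now gives (16). □

### 3.2 Proof of Lemma 3.2

*Proof.* By mollifying $\phi$ and passing to the limit for each fixed network, we may assume that $\phi$ is smooth with bounded derivatives. Our constants use only $\operatorname{Lip}(\phi)$ and $|\phi(0)|$.

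The claim is immediate for $\ell=1,2$. Assume it for some $\ell\ge2$ and put $\varepsilon=\varepsilon_{\ell-1}$. By (1), (2) and $\|\Sigma^{(\ell)}\|_{1,1}\le B$, it suffices to prove for every pair of sites that

$$\big|\mathbb EV(\hat K^{(\ell)})[s,s']-V(K^{(\ell)})[s,s']\big|\le C\varepsilon^2.\tag{17}$$

**Part 1: smoothing by the bias.** Let $\beta$ be the density of $\mathcal N(0,c_b^{(\ell-1)})$ and define

$$\Psi(u,w)=\int\phi(z)\phi(z+w)\beta(z-u)\,dz,\qquad Q(A)=\mathbb E\,\Psi(Y),\quad Y\sim\mathcal N(0,A).$$

The two values of $V$ in (17) are $Q(A)$ and $Q(K)$. Here $A$ and $K$ are the conditional and limiting covariances of the pair formed by the bias-free pre-activation at $s$ and its increment from $s$ to $s'$.

Derivatives in $u$ fall on $\beta$, and a second derivative in $w$ can be moved onto $\phi(z)\beta(z-u)$ by integration by parts. Since $B^{-1}\le c_b^{(\ell-1)}\le B$,

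$$|\partial_u^a\partial_w^b\Psi|\le C(1+u^2+w^2),\qquad a\le4,\ b\le2.\tag{18}$$

For a positive semidefinite $S$ with $\tau^2=S[2,2]>0$, write $Y\sim\mathcal N(0,S)$ as $(Y_0+\alpha\xi,\tau\xi)$. Here $\xi$ is a standard Gaussian independent of $Y_0$, and $\alpha^2\le S[1,1]$. Integration by parts in $\xi$ gives

$$\tau\,\mathbb E\,\partial_wf=\mathbb E[(\xi-\alpha\partial_u)f],\qquad\tau^2\,\mathbb E\,\partial_w^2f=\mathbb E[(\xi^2-1-2\alpha\xi\partial_u+\alpha^2\partial_u^2)f].$$

With $f=\partial_u^a\partial_w^2\Psi$ and (18), we get

$$|\mathbb E\,\partial_u^a\partial_w^b\Psi(Y)|\le C(1+\operatorname{tr}S)^2\,\tau^{-\max\{b-2,0\}},\qquad a+b=4.\tag{19}$$

**Part 2: Taylor expansion.** By Gaussian interpolation, the derivative of $Q$ in a direction $\Delta$ is $\frac12\mathbb E\langle\Delta,\nabla^2\rangle\Psi(Y)$. So (18) gives

$$|Q(S)-Q(S')|\le C(1+\operatorname{tr}S+\operatorname{tr}S')\|S-S'\|.$$

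By the induction hypothesis we may replace $K$ by $\mathbb EA$, at a cost of $C\varepsilon^2$. At the same cost we may add $\varepsilon^2$ to the $[2,2]$ entries of both $A$ and $\mathbb EA$.

Put $\Delta=A-\mathbb EA$ and $S_t=\mathbb EA+\operatorname{diag}(0,\varepsilon^2)+t\Delta$, and let $\tau_0^2=S_0[2,2]$. Then $S_t[2,2]\ge(1-t)\tau_0^2$, and (19) yields

$$\Big|\frac{d^2}{dt^2}Q(S_t)\Big|=\tfrac14\big|\mathbb E_Y\langle\Delta,\nabla^2\rangle^2\Psi(Y)\big|\le C(1+\operatorname{tr}S_t)^2\Big(\|\Delta\|^2+\frac{\Delta[2,2]^2}{(1-t)\tau_0^2}\Big).$$

Lemma 3.1 gives $\|\Delta\|_{L^4}\le C\varepsilon$ and $\|\Delta[2,2]\|_{L^4}\le C\varepsilon\tau_0$.

In Taylor's formula for $Q(S_1)-Q(S_0)$, the linear term has mean zero. The integral remainder carries the factor $1-t$, so by (12) and the Cauchy–Schwarz inequality its mean is at most $C\varepsilon^2$ in absolute value. This proves (17). □

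## Conclusion

Pooling over large images prevents the rate $1/n$ from holding uniformly in general. For the fixed one-hidden-layer ReLU networks of Theorem 2.1, the exact uniform exponent is $1/2+1/d$. Over admissible deep networks, the dependence on the widths in the bound of Alesma (2026) can be improved only by a logarithmic factor in its last term.

The results have the following limitations.

1. Theorem 2.1 covers one hidden layer. The input dimension in Theorem 3.1 grows with the width, so the exact exponent for a fixed deep network on a fixed number of colours remains open.
2. The lower bound for the last term of (15) uses an activation that depends on the widths. We do not know the order of that term for ReLU with unrestricted input dimension.
3. We have not optimized the dependence on the depth or on the number of output sites. Lemma 3.2 uses the lower bound on the bias variances.

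## References

Agazzi, A., E. Mosig García and D. Trevisan (2026). "Quantitative Gaussian-process limits of tensor programs". arXiv:2607.06290.

Aitchison, L. (2020). "Why bigger is not always better: on finite and infinite neural networks". In: *International Conference on Machine Learning*.

Alesma, K.-J. (2026). *Quantitative convergence of convolutional neural networks with correlated weights*. Master's thesis, University of Tartu.

Basteri, A. and D. Trevisan (2024). "Quantitative Gaussian approximation of randomly initialized deep neural networks". In: *Machine Learning* 113, pp. 6373–6393.

Celli, L. and G. Peccati (2025). "Entropic bounds for conditionally Gaussian vectors and applications to neural networks". arXiv:2504.08335.

Favaro, S., B. Hanin, D. Marinucci, I. Nourdin and G. Peccati (2025). "Quantitative CLTs in deep neural networks". In: *Probability Theory and Related Fields* 191, pp. 933–977.

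Garriga-Alonso, A. and M. van der Wilk (2021). "Correlated weights in infinite limits of deep convolutional neural networks". In: *Uncertainty in Artificial Intelligence*, pp. 1998–2007.

Gross, L. (1975). "Logarithmic Sobolev inequalities". In: *American Journal of Mathematics* 97, pp. 1061–1083.

Hanin, B. (2024). "Random fully connected neural networks as perturbatively solvable hierarchies". In: *Journal of Machine Learning Research* 25.

Klukowski, A. (2022). "Rate of convergence of polynomial networks to Gaussian processes". In: *Conference on Learning Theory*.

Mosig García, E. (2026). "Quantitative limits of tensor programs for backward passes and gradient descent". arXiv:2612.37191.

Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.

Novak, R. et al. (2019). "Bayesian deep convolutional networks with many channels are Gaussian processes". In: *International Conference on Learning Representations*.

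Talagrand, M. (1996). "Transportation cost for Gaussian and other product measures". In: *Geometric and Functional Analysis* 6, pp. 587–600.

Trevisan, D. (2023). "Wide deep neural networks with Gaussian weights are very close to Gaussian processes". arXiv:2312.11737.

Wiederhold, L., N. Ayday and D. Ghoshdastidar (2026). "Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence". arXiv:2610.18166.
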